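# Irreducible Signals and the Indirect Cost of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloedel and Zhong (2025) determine which locally quadratic direct costs of information generate a given smooth, uniformly posterior separable indirect cost. This paper drops uniform posterior separability. With finitely many states, take any finite indirect cost that is bounded below by a positive multiple of posterior variance. We attach to it a canonical set of *irreducible* jump-diffusion signals and show that: (i) every direct cost generating it lies above it and agrees with it on these signals; (ii) these conditions are also sufficient when the direct cost is "stable," which includes prior-invariant costs under which every target is attainable; and (iii) the same signals decide whether it has a prior-invariant foundation. We also derive a new cost with such a foundation, in closed form and for any number of states.

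## 1 Introduction

Most models of costly learning begin with a reduced-form cost of information. If that cost summarizes an optimal sequence of experiments, then choosing it commits the modeler to assumptions about the experiments that were available. This paper asks what those assumptions are.

We work in the framework of Bloedel and Zhong (2025), henceforth BZ. A decision-maker (DM) pays a *direct cost* $C$ for each experiment. The *indirect cost* $\Phi(C)$ of a target experiment is the least expected cost of producing it sequentially. BZ's Theorem 4 inverts $\Phi$ at uniformly posterior separable (UPS) costs with a smooth, strongly convex potential. A locally quadratic direct cost generates such a cost $K$ if and only if it lies above $K$ and charges the same price for diffusion signals.

Outside the UPS class, diffusions may be irrelevant and the DM may rely on rare, informative news. BZ (Section 6.3) identify the extension of their theorem to other indirect costs as their principal open question. They also ask for a description of the indirect costs that arise from prior-invariant technologies. We address both questions for indirect costs that are finite and *Strongly Positive*, that is, bounded below by a positive multiple of posterior variance.

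**Irreducible Signals.** We first enlarge the set of experiments to a compact set of jump-diffusion *signals*. A signal is *irreducible* if no other combination of signals delivers as much information at weakly lower cost. For Strongly Positive costs, optimization changes neither the irreducible signals nor their prices. If the direct cost is also *Stable*, these signals and prices determine the indirect cost (Theorem 1). Stability requires every target to be attainable and adds one of two regularity conditions. Prior-invariant costs satisfy one of them automatically.

**The Sequential Learning Map.** Our main result (Theorem 2) is the equivalence
$$\Phi(C)=K\iff C\succeq K\ \text{ and $C$ agrees with $K$ on the irreducible signals of $K$.}$$
Necessity holds for every direct cost. Sufficiency holds for Stable direct costs, and also in a locally quadratic case that contains BZ's Theorem 4. Some such hypothesis is needed, as we show by example.

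We then calculate irreducible signals. For smooth UPS costs they are one-dimensional diffusions. For BZ's Minimal Likelihood Ratio (MLR) cost they are fully revealing signals. With two states, adding any positive multiple of the MLR cost to a smooth UPS cost makes every binary experiment with interior posteriors irreducible.

**Prior-Invariant Technologies.** Finally, we characterize the finite, Strongly Positive costs that are generated by a prior-invariant direct cost (Theorem 3). The key condition is that each irreducible signal be priced as at its least favorable prior. BZ list two known costs with such a foundation, the Wald and MLR costs. We add a third and show that the class is not closed under addition.

**Roadmap.** Section 2 sets up the model. Sections 3 and 4 develop irreducible signals and the main theorem. Section 5 treats prior invariance, and Section 6 discusses limitations. Proofs are in Appendix A.

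### 1.1 Related Literature

The closest work is BZ and its precursor, Zhong (2020). Our Theorem 1 is a counterpart, for jump-diffusions, of BZ's result that optimization preserves the cost of incremental evidence. Morris and Strack (2019) and Hébert and Woodford (2023) derive UPS costs from diffusion sampling. Denti, Marinacci and Rustichini (2022) study sequential learning under prior-invariant costs. Li and Liu (2026) find the limiting cost per copy of producing many copies of a target from one fixed source. We instead consider a single target and a general menu of sources. Poisson learning is studied by Che and Mierendorff (2019) and Zhong (2022), among others.

Our methods come from Choquet theory (Phelps, 2001). Irreducible signals are analogous to extreme points in Lipschitz-free spaces (Aliaga and Guirao, 2019; Smith, 2024), and our space of signals is a second-order analogue of the de Leeuw compactification used there. Lemma A.2 is a separation argument of Kantorovich–Rubinstein type. We prove it as a tool and claim no novelty for it. See Gozlan et al. (2017) and Ciosmak (2020) for related dualities.

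## 2 Model

### 2.1 Primitives

The state space $\Theta$ has $n\ge2$ elements. Fix a nonempty, open, convex subset $W$ of the set $\Delta^\circ$ of full-support beliefs. A *random posterior* $\pi$ is a distribution over beliefs $q$, and its mean $p_\pi$ is the prior. Let $\Delta(W)$ be the set of random posteriors whose support lies in $W$. For continuous $f:W\to\mathbb R$ and $\pi\in\Delta(W)$, write
$$L_\pi f:=\mathbb E_\pi[f(q)]-f(p_\pi),\qquad \operatorname{Var}(\pi):=L_\pi Q,\quad\text{where } Q(q):=\|q\|^2 .$$

A *cost* maps random posteriors to $[0,\infty]$ and vanishes on degenerate ones. Costs are ordered pointwise by $\succeq$. We call a cost *finite* if it is finite on $\Delta(W)$. For convex $f$, the *UPS* cost $C^f$ equals $L_\pi f$ on $\Delta(W)$ and is infinite at all other nondegenerate $\pi$.

Let $\mathcal C_W$ be the set of costs that satisfy $C\succeq mC^Q$ for some $m>0$ and are finite at some nondegenerate $\pi$. The inequality combines BZ's Strong Positivity with their domain restriction.

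When $\pi$ is induced by an experiment $\sigma$ and a prior $p$, we also write $C(\sigma,p)$, $L_{\sigma,p}$ and $\operatorname{Var}(\sigma,p)$. A cost is *Prior Invariant* if $C(\sigma,p)$ depends on $p$ only through its support.

### 2.2 Sequential Learning and Indirect Cost

A two-step strategy first acquires $\pi_1$. It then acquires a possibly random $\pi_2$, whose prior is the realized interim belief and which takes finitely many nondegenerate values. Define
$$\Psi(C)(\pi):=\inf\{C(\pi_1)+\mathbb E[C(\pi_2)]:\ \mathbb E[\pi_2]\ge_{\rm mps}\pi\},\qquad \Phi(C):=\lim_{k\to\infty}\Psi^k(C),$$
where $\ge_{\rm mps}$ is the mean-preserving spread order. Costs in the range of $\Phi$ are *indirect*. We use three facts from BZ.

- A cost $K$ is indirect if and only if it is *Monotone* in $\ge_{\rm mps}$ and *Subadditive*, meaning $K(\mathbb E[\pi_2])\le K(\pi_1)+\mathbb E[K(\pi_2)]$. In that case $\Phi(K)=K$ (their Theorem 1).
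- Indirect costs are convex at each prior. They satisfy $K(\alpha\pi+(1-\alpha)\delta_{p_\pi})=\alpha K(\pi)$ whenever $K(\pi)<\infty$ (their Lemmas A.1–A.2).
- The map $\Phi$ is isotone and positively homogeneous, and UPS costs are indirect (their Lemmas B.2 and D.1).

In particular, for convex $f$,
$$C^f\preceq C\iff C^f\preceq\Phi(C).\tag{1}$$

A cost $C$ is *Locally Quadratic* with *kernel* $k_C$ if, for all $p\in W$ and $\epsilon>0$, each of the following holds for some ball $B$ around $p$:
$$C(\pi)\le\int_B(q-p_\pi)^\top\big(\tfrac12k_C(p)+\epsilon I\big)(q-p_\pi)\,d\pi\quad\text{whenever }\operatorname{supp}\pi\subseteq B,$$
$$C(\pi)\ge\int_B(q-p_\pi)^\top\big(\tfrac12k_C(p)-\epsilon I\big)(q-p_\pi)\,d\pi\quad\text{whenever }p_\pi\in B.$$
Kernels and Hessians are read as quadratic forms on the tangent space of the simplex.

For an open cover $\mathbb O$ of $W$, let $C|_{\mathbb O}$ equal $C$ when the support of $\pi$ lies in one member of $\mathbb O$, and be infinite at other nondegenerate $\pi$. A Locally Quadratic $C\in\mathcal C_W$ *favors learning via incremental evidence* (*FLIEs*) if $C\succeq\Phi(C|_{\mathbb O})$ for every $\mathbb O$. The result we extend is the following.

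> **BZ's Theorem 4.** Let $H\in\mathbf C^2(W)$ be strongly convex. Let $C$ be Locally Quadratic and infinite at nondegenerate $\pi\notin\Delta(W)$. Then $\Phi(C)=C^H$ if and only if $C$ FLIEs and $k_C=\operatorname{Hess}H$.

Given $k_C=\operatorname{Hess}H$, the cost $C$ FLIEs exactly when $C\succeq C^H$ (their Proposition 2).

### 2.3 Signals and Flow Costs

Let $E$ be the space of functions in $\mathbf C^2(W)$ whose Hessian extends continuously to the closure $\overline W$. Each nondegenerate $\pi\in\Delta(W)$ defines a linear functional $s_\pi:=L_\pi/\operatorname{Var}(\pi)$ on $E$.

**Definition 1.** A *signal* is a pointwise limit of functionals $s_\pi$. The set of signals is $\mathcal S$. The *flow cost* of $s\in\mathcal S$ under $C$ is
$$\varphi_C(s):=\inf\Big\{\liminf_{j\to\infty}\frac{C(\pi_j)}{\operatorname{Var}(\pi_j)}:\ s_{\pi_j}\to s\Big\}.$$

Thus a signal describes how beliefs move, per unit of variance. Its flow cost is the lowest unit price at which it can be approximated.

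Signals have a concrete form. Let $\Omega$ be the compact set of triples $\omega=(p,q,v)$, where $p,q\in\overline W$ and $v$ is a unit tangent vector with $q-p=\|q-p\|v$. Define
$$e_\omega(f):=\int_0^1(1-t)\,v^\top\operatorname{Hess}f\big(p+t(q-p)\big)\,v\,dt .$$
There are two cases:
$$e_\omega(f)=\begin{cases}d_{p,v}(f):=\tfrac12v^\top\operatorname{Hess}f(p)\,v&\text{if }q=p\quad(\text{a line diffusion}),\\[6pt] \dfrac{f(q)-f(p)-\nabla f(p)\cdot(q-p)}{\|q-p\|^2}&\text{if }q\ne p\quad(\text{a Poisson jump}).\end{cases}$$

By Taylor's formula, $s_\pi=\int e_\omega\,d\mu_\pi$, where $\mu_\pi$ is the law of $(p_\pi,q,v)$ under the weights $\|q-p_\pi\|^2\pi(dq)/\operatorname{Var}(\pi)$. Taking weak limits shows that $\mathcal S$ is compact and metrizable. It also shows that every signal is an average of line diffusions and Poisson jumps *based* at one belief $p\in\overline W$. This is the familiar Lévy–Khintchine form.

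Each $e_\omega$ is itself a signal. For distinct $p,q\in W$, two-point random posteriors with mean $p$ and vanishing weight on $q$ satisfy $\mu_\pi\to\delta_\omega$, and such triples are dense in $\Omega$.

## 3 Irreducible Signals

A *plan* is a finite Borel measure $\rho$ on $\mathcal S$, recording how much each signal is used. Its cost is $\int\varphi_C\,d\rho$. It *produces* a functional $g$ if
$$\int s(f)\,d\rho(s)\ge g(f)\quad\text{for every convex }f\in E .$$
The inequality reflects free disposal. A plan may combine signals based at different beliefs.

**Definition 2.** A signal $s$ is *irreducible* for $C$ if $\varphi_C(s)<\infty$ and $\delta_s$ is the only plan that produces $s$ at cost at most $\varphi_C(s)$. We write $\operatorname{Irr}(C)$ for the set of such signals.

To pass from flow costs back to actual strategies, we need some regularity. Let $\pi^{\delta,z}$ be the law of $(1-\delta)q+\delta z$ under $\pi$, and let $p^\star$ be the uniform prior.

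**Definition 3.** A cost $C\in\mathcal C_W$ is *Stable* if $\Phi(C)$ is finite and one of the following holds.

- **(N)** There is a ball $Z$ with closure in $W$ such that, for each $\epsilon>0$ and all sufficiently small $\delta>0$, we have $C(\pi^{\delta,z})\le(1+\epsilon)C(\pi)$ for all $z\in Z$ and $\pi\in\Delta(W)$.
- **(P)** $W=\Delta^\circ$, each $C(\sigma,\cdot)$ is either identically infinite or finite and concave on $W$, and $C(\sigma,p)\ge m\operatorname{Var}(\sigma,p^\star)$ for some $m>0$, all $\sigma$ and all $p\in W$.

Condition (N) says that redrawing the state with small probability barely raises costs. It holds for $C(\pi)=\mathbb E_\pi[D(q\mid p_\pi)]$ whenever the divergence $D$ is jointly convex, as for mutual information. Condition (P) holds for every Prior Invariant cost in $\mathcal C_{\Delta^\circ}$. Neither condition requires $C$ to be smooth or finite.

**Theorem 1.** *Let $C\in\mathcal C_W$.*

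*(i) $\operatorname{Irr}(\Phi(C))=\operatorname{Irr}(C)\ne\emptyset$, and $\varphi_{\Phi(C)}=\varphi_C$ on this set.*

*(ii) If $C$ is Stable, then for every $\pi\in\Delta(W)$,*
$$\Phi(C)(\pi)=\min\Big\{\int\varphi_C\,d\rho:\ \rho\text{ is concentrated on }\operatorname{Irr}(C)\text{ and produces }L_\pi\Big\}.$$

*Proof.* See Appendix A.3.

Together, the two parts give a complete invariant. Two Stable direct costs have the same indirect cost if and only if they have the same irreducible signals at the same flow costs.

## 4 The Sequential Learning Map

### 4.1 Inverting the Sequential Learning Map

We can now state the main result.

**Theorem 2.** *Let $K\in\mathcal C_W$ be a finite indirect cost, and let $C$ be any cost. If $\Phi(C)=K$, then*
$$C\succeq K\quad\text{and}\quad\varphi_C=\varphi_K\ \text{ on }\operatorname{Irr}(K).\tag{$\star$}$$
*Conversely, $(\star)$ implies $\Phi(C)=K$ if either*

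*(a) $C$ is Stable, or*

*(b) $C$ and $K$ are Locally Quadratic and $K$ FLIEs.*

*Proof.* See Appendix A.4.

Case (a) places no further restriction on $K$. It need not be UPS or posterior separable, have a kernel, or FLIE. The set on which prices must agree depends on $K$ alone, so a single test applies to all Stable direct costs.

Under (N), the closure of this set can be neither reduced nor enlarged.

**Corollary 1.** *Let $K$ in Theorem 2 satisfy (N), and let $\psi:\mathcal S\to[0,\infty)$ be continuous. The direct cost $C(\pi):=(1+\psi(s_\pi))K(\pi)$ generates $K$ if and only if $\psi=0$ on $\operatorname{Irr}(K)$.*

*Proof.* See Appendix A.4.

### 4.2 Calculating Irreducible Signals

The first calculation connects Theorem 2 with BZ's result.

**Proposition 1.** *If $C$ is Locally Quadratic, then $\varphi_C(d_{p,v})=\frac12v^\top k_C(p)v$ for $p\in W$. If $K\in\mathcal C_W$ is a finite, Locally Quadratic indirect cost that FLIEs, then $\operatorname{Irr}(K)$ consists of line diffusions and contains all those based in $W$.*

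*Proof.* See Appendix A.4.

A strongly convex $H\in\mathbf C^2(W)$ yields such a cost $K=C^H$, with kernel $\operatorname{Hess}H$. For Locally Quadratic $C$, condition $(\star)$ is then equivalent to $C\succeq C^H$ and $k_C=\operatorname{Hess}H$ (see Appendix A.4). Case (b) therefore contains BZ's Theorem 4. It does not require the kernel to be a Hessian.

When a posterior separable direct cost is regular but does not FLIE, single Poisson jumps are the only additional signals needed.

**Proposition 2.** *Let $C\in\mathcal C_W$ equal $\mathbb E_\pi[D(q\mid p_\pi)]$ on $\Delta(W)$, where $D(q\mid p)=\gamma(p,q,v)\|q-p\|^2$ for a continuous, strictly positive $\gamma$ on $\Omega$. Then $C$ is Stable, and each irreducible signal is a line diffusion or a Poisson jump.*

*Proof.* See Appendix A.5.

For the remaining results of the main text, let $W=\Delta^\circ$. The MLR cost on $\Delta(W)$ is
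$$M(\pi):=1-\mathbb E_\pi\big[\min_\theta q_\theta/p_{\pi,\theta}\big].$$
It is indirect and Prior Invariant (BZ, Theorem 5(iii)). For a belief $p$ that is not a vertex, full revelation corresponds to $R_pf:=\sum_\theta p_\theta f(\delta_\theta)-f(p)$. Its variance is $1-\|p\|^2$.

**Proposition 3.** *The irreducible signals of $M$ are exactly the signals $R_p/(1-\|p\|^2)$, where $p$ is not a vertex. Their flow costs are $1/(1-\|p\|^2)$.*

**Proposition 4.** *Let $n=2$ and $K=C^H+\lambda M$, where $\lambda>0$ and $H\in\mathbf C^2(W)$ is strongly convex. For every $\pi\in\Delta(W)$ with two-point support, $s_\pi$ is irreducible and has flow cost $K(\pi)/\operatorname{Var}(\pi)$.*

*Proofs.* See Appendix A.5.

So $C^H$ reveals the direct flow cost of diffusions, and $M$ reveals that of full revelation. Their sum reveals the direct flow cost of every binary experiment with interior posteriors, however small $\lambda$ is.

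## 5 Application: Sequential Prior Invariance

A cost is *Sequentially Prior Invariant* (SPI) if it equals $\Phi(C)$ for some Prior Invariant $C$. Let $\overline K(\sigma,p)$ be the supremum of $K(\sigma,p')$ over priors $p'$ with the same support as $p$. BZ (Lemma C.7) observe that $K$ is SPI exactly when $\Phi(\overline K)=K$. Theorem 2 replaces this equation with a condition on irreducible signals.

**Theorem 3.** *A finite cost $K\in\mathcal C_{\Delta^\circ}$ is SPI if and only if:*

*(i) $K$ is Monotone and Subadditive;*

*(ii) $\overline K$ is finite; and*

*(iii) $\varphi_{\overline K}=\varphi_K$ on $\operatorname{Irr}(K)$.*

*In that case, if $(\sigma,p)$ induces $\pi\in\Delta(\Delta^\circ)$ with $s_\pi$ irreducible, then $p$ maximizes $K(\sigma,\cdot)$ on $\Delta^\circ$.*

*Proof.* See Appendix A.6.

Sequential optimization can make an experiment cheaper at some priors than at others. Such a discount can arise only where the experiment is reducible.

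For example, let $n=2$. The Wald cost $p_0D_{\rm KL}(\sigma_0\mid\sigma_1)+p_1D_{\rm KL}(\sigma_1\mid\sigma_0)$ is UPS and SPI (BZ, Theorem 6), and $M$ is SPI. Their sum is not. By Proposition 4, each binary experiment with interior posteriors is irreducible for the sum at every prior. If its two divergences differ, its cost has no interior maximum in the prior.

There are nevertheless new SPI costs for every $n$. Single out a state $0\in\Theta$ and define the Prior Invariant direct cost
$$A(\sigma):=\int\max_{\theta\in\Theta}\log\frac{d\sigma_0}{d\sigma_\theta}\,d\sigma_0$$
on $\Delta(\Delta^\circ)$, with other nondegenerate random posteriors infeasible.

**Proposition 5.** *For every $n\ge2$, we have $\Phi(A)(\sigma,p)=p_0\,A(\sigma)+(1-p_0)\,M(\sigma)$ on $\Delta(\Delta^\circ)$.*

*Proof.* See Appendix A.6.

We call this the *search cost*. It is the cost of learning from conclusive news that reveals the state at unit rate, except in state $0$, where there is nothing to find. It is posterior separable and depends on the prior.

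## 6 Discussion

**The role of Stability.** Condition $(\star)$ alone is not sufficient. Let $n=2$, identify $W$ with $(0,1)$, and take $K=C^Q$. Let $O\subset W$ be open and dense with Lebesgue measure below one. Set $C(\pi)=K(\pi)$ if the convex hull of $\operatorname{supp}\pi$ lies in $O$, and $C(\pi)=2K(\pi)$ otherwise. Every line diffusion has flow cost one under both costs, so $(\star)$ holds. Now let $G''=Q''$ on $O$ and $G''=2Q''$ elsewhere. Then $C^G\preceq C$ but $C^G\not\preceq K$, so $\Phi(C)\ne K$ by (1).

**What remains open.** We do not characterize the preimage of $K$ among all irregular direct costs, and we do not treat costs that fail Strong Positivity. Outside the cases in Section 4.2, finding $\operatorname{Irr}(K)$ is itself an infinite-dimensional linear problem.

## A Appendix

### A.1 Price Lists

Identify functions in $E$ that differ by an affine function, and set $\|f\|:=\sup_{p,\|v\|=1}|v^\top\operatorname{Hess}f(p)v|$. This normed space is separable. Give its dual $E^*$ the weak* topology, and write $g\ge g'$ if $g(f)\ge g'(f)$ for all convex $f\in E$. Since $\frac12\|f\|Q\pm f$ are convex,
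$$\xi\ge0\ \text{ and }\ \xi(Q)=0\quad\Longrightarrow\quad\xi=0.\tag{2}$$
Every signal satisfies $s\ge0$ and $s(Q)=1$.

A *price list* is a lower semicontinuous map $c:\mathcal S\to[m,\infty]$, with $m>0$, that is not identically infinite. Definition 2 applies with $c$ in place of $\varphi_C$. Put
$$\mathcal F(c):=\{f\in E\text{ convex}:\ s(f)\le c(s)\ \ \forall s\in\mathcal S\},\qquad \mathcal D(c):=\{g\in E^*:\ g(f)\le1\ \ \forall f\in\mathcal F(c)\}.$$
For $C\in\mathcal C_W$, the flow cost $\varphi_C$ is a price list, and Definition 1 gives
$$\mathcal F(C):=\mathcal F(\varphi_C)=\{f\in E\text{ convex}:\ C^f\preceq C\}.\tag{3}$$

We use two classical facts about a compact, convex, metrizable set (Phelps, 2001). Every point is the barycenter of a probability measure on the extreme points (Choquet). An extreme point is the barycenter only of its own Dirac measure (Bauer).

**Lemma A.1.** *Let $c$ be a price list.*

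*(i) The extreme points of $\mathcal D(c)$ are exactly the points $s/c(s)$ with $s\in\operatorname{Irr}(c)$.*

*(ii) Each $g\in\mathcal D(c)$ is produced by a plan concentrated on $\operatorname{Irr}(c)$ with cost at most one.*

*(iii) A convex $f\in E$ lies in $\mathcal F(c)$ if $s(f)\le c(s)$ on $\operatorname{Irr}(c)$.*

*(iv) The set $\mathcal F(c)$ determines $\operatorname{Irr}(c)$ and the values of $c$ on it.*

*Proof.* By lower semicontinuity, $Y:=\{ts:\ s\in\mathcal S,\ 0\le t\le1/c(s)\}$ is compact. The set $X$ of barycenters of probability measures on $Y$ is compact, convex and metrizable.

The points of $X$ are exactly the *outputs* $\int s\,d\rho$ of plans with cost at most one. Given such a plan, push $c\rho$ forward under $s\mapsto s/c(s)$ and put the remaining mass at $0$. Given a probability measure $\nu$ on $Y$, place mass $t\,\nu(dy)$ at $s$ for each nonzero $y=ts$.

*Step 1: $\mathcal D(c)=\{g:\ g\le b\text{ for some }b\in X\}$.* The right side is clearly contained in the left. It is closed and convex because $X$ is compact. A point $g$ outside it is therefore strictly separated from it by some $f\in E$. The right side contains $-tL_\pi$ for all $t\ge0$, so $L_\pi f\ge0$ for all $\pi$, and $f$ is convex. Since $0\in X$, we may rescale so that $g(f)>1\ge\sup_{b\in X}b(f)$. Then $f\in\mathcal F(c)$, and so $g\notin\mathcal D(c)$.

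*Step 2: Point (i).* Let $g$ be extreme in $\mathcal D(c)$. Take any plan $\rho$ with cost at most one and output $b\ge g$. One exists by Step 1. Both $b$ and $2g-b$ lie in $\mathcal D(c)$, so $b=g$. This rules out $g=0$, because there are nonzero plans with cost at most one, and their outputs are nonzero and $\ge0$. As $g$ is extreme in $X$, the probability measure associated with $\rho$ is $\delta_g$. Hence $g=s/c(s)$ and $\rho=\delta_s/c(s)$, where $s=g/g(Q)$. Thus $s$ is irreducible.

Conversely, let $s$ be irreducible and $g=s/c(s)=\frac12(g_1+g_2)$ with $g_i\in\mathcal D(c)$. Choose plans $\rho_i$ that produce $g_i$ at cost at most one. Irreducibility forces their average to equal $\delta_s/c(s)$, and the cost bounds then force each $\rho_i$ to equal it. So $g_i\le g$, and (2) gives $g_1=g_2=g$.

*Step 3: Point (ii).* For $y\in X$, let $U(y):=\max\{y'(Q):\ y'\in X,\ y'\ge y\}$. This function is concave and upper semicontinuous. We have $U(y)\ge y(Q)$, and by (2) equality holds exactly when $y$ is maximal in $X$.

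Given $g\in\mathcal D(c)$, choose $b\in X$ with $b\ge g$ and $b(Q)$ as large as possible. Represent $b$ by a probability measure $\nu$ on the extreme points of $X$. Jensen's inequality gives
$$b(Q)=U(b)\ge\int U\,d\nu\ge\int y(Q)\,d\nu=b(Q).$$
So $\nu$ is concentrated on maximal extreme points of $X$.

Any such point $y$ is extreme in $\mathcal D(c)$. Indeed, let $y=\frac12(g_1+g_2)$ with $g_i\le b_i\in X$. Maximality gives $\frac12(b_1+b_2)=y$, so $g_i=b_i=y$. By point (i), the plan associated with $\nu$ is concentrated on $\operatorname{Irr}(c)$.

*Step 4: Points (iii) and (iv).* For (iii), apply (ii) to $s'/c(s')$, for each $s'$ of finite price. For (iv), use (i) and note that $s/c(s)$ determines $s$ and $c(s)$ because $s(Q)=1$. ∎

### A.2 Smooth Lower Bounds

**Lemma A.2.** *Let $J$ be a finite indirect cost and $\pi\in\Delta(W)$.*

*(i) $J(\pi)$ is the supremum of $J(\pi')$ over finitely supported $\pi'\le_{\rm mps}\pi$.*

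*(ii) If $\pi$ is finitely supported, there is a convex $G:W\to\mathbb R$ with $L_\nu G\le J(\nu)$ for all $\nu\in\Delta(W)$, with equality at $\pi$.*

*Proof.* Write $p=p_\pi$.

*Point (i).* Choose a polytope $P\subset W$ whose interior contains $\operatorname{supp}\pi$. Let $\kappa$ be a distribution on the vertices of $P$ with mean $p$ and positive weights. Normalize a convex $f$ so that $f\ge0=f(p)$. Then $f$ is bounded on $P$ by a fixed multiple of $L_\kappa f$. Hence it is $\Lambda L_\kappa f$-Lipschitz on the convex hull of $\operatorname{supp}\pi$, with $\Lambda$ independent of $f$.

Let $\pi'$ pool the posteriors in each cell of a finite partition of mesh $\epsilon/\Lambda$. Then $L_\pi f\le L_{\pi'}f+\epsilon L_\kappa f$ for all convex $f$. Equivalently,
$$\frac{\pi+\epsilon\delta_p}{1+\epsilon}\le_{\rm mps}\frac{\pi'+\epsilon\kappa}{1+\epsilon}.$$
The properties in Section 2.2 give $J(\pi)\le J(\pi')+\epsilon J(\kappa)$.

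*Point (ii).* Let $\mathcal M$ be the space of finitely supported signed measures on $W$ that annihilate affine functions, ordered by their integrals against convex functions. View $L_\nu=\nu-\delta_{p_\nu}$ as an element of $\mathcal M$ when $\nu$ has finite support. We claim that, for finite sums with $t_i\ge0$,
$$\sum_it_iL_{\nu_i}\ge L_\pi\quad\Longrightarrow\quad J(\pi)\le S:=\sum_it_iJ(\nu_i).\tag{4}$$

Choose a finitely supported $\kappa\in\Delta(W)$ with mean $p$ and an atom at every $p_{\nu_i}$. Fix $\epsilon\in(0,1)$ and set
$$\beta_\tau:=\epsilon\kappa+\tau\pi+(1-\epsilon-\tau)\delta_p,\qquad 0\le\tau\le1-\epsilon.$$
Let $h=(1-\epsilon)/N$, with the integer $N$ so large that $h\sum_it_i\le\epsilon\min_i\kappa(\{p_{\nu_i}\})$. After acquiring $\beta_\tau$, the DM can run each $\nu_i$ with total probability $ht_i$. The outcome $\beta_\tau+h\sum_it_iL_{\nu_i}$ dominates $\beta_{\tau+h}$. Hence $J(\beta_{\tau+h})\le J(\beta_\tau)+hS$. Iterating,
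$$(1-\epsilon)J(\pi)\le J(\beta_{1-\epsilon})\le\epsilon J(\kappa)+(1-\epsilon)S.$$
Letting $\epsilon\to0$ proves (4).

Now define $\widehat J(\xi):=\inf\{\sum_it_iJ(\nu_i):\ \sum_it_iL_{\nu_i}\ge\xi\}$ on $\mathcal M$. This is finite, since every $\xi$ has the form $t(L_\nu-L_{\nu'})$. It is sublinear, it vanishes at each $-L_\nu$, and $\widehat J(L_\pi)=J(\pi)$ by (4). By Hahn–Banach, some linear functional below $\widehat J$ agrees with it at $L_\pi$.

Extend this functional linearly to all finitely supported signed measures, and let $G(q)$ be its value at $\delta_q$. Then $0\le L_\nu G\le J(\nu)$ for finitely supported $\nu$. So $G$ is convex, and hence continuous. Pooling on fine partitions and using Monotonicity extends the upper bound to $\Delta(W)$. ∎

**Lemma A.3.** *If $C$ is Stable, then $\Phi(C)(\pi)=\sup_{f\in\mathcal F(C)}L_\pi f$ for every $\pi\in\Delta(W)$.*

*Proof.* The inequality "$\ge$" follows from (1). For the reverse, Lemma A.2(i) lets us assume that $\pi$ has finite support. Take $G$ from Lemma A.2(ii), with $J=\Phi(C)$. Then $C^G\preceq C$. Fix $\epsilon>0$.

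*Case (N).* Let $\eta$ be a smooth probability density with compact support in $Z$, and set
$$f(q):=\int G\big((1-\delta)q+\delta z\big)\,\eta(z)\,dz.\tag{5}$$
The set $(1-\delta)\overline W+\delta\overline Z$ is compact in $W$, so $f$ is convex and smooth near $\overline W$. For small $\delta$, condition (N) gives $L_\nu f=\int L_{\nu^{\delta,z}}G\,\eta(z)\,dz\le(1+\epsilon)C(\nu)$. Thus $f/(1+\epsilon)\in\mathcal F(C)$. Finally, $L_\pi f\to L_\pi G$ as $\delta\to0$.

*Case (P).* Extend functions of beliefs, including $C(\sigma,\cdot)$, to the positive orthant by homogeneity of degree one. Products of vectors are coordinatewise, and $|x|:=\sum_\theta x_\theta$. Consider experiments $\sigma$ that induce elements of $\Delta(W)$. Let $\ell_\theta:=d\sigma_\theta/d\bar\sigma$, where $\bar\sigma=\frac1n\sum_\theta\sigma_\theta$, and take expectations under $\bar\sigma$. Then $|\ell|=n$ and $\mathbb E[\ell]=\mathbf 1$, and
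$$L_{\sigma,x}f=\mathbb E[f(x\ell)]-f(x),\qquad\operatorname{Var}(\sigma,p^\star)=n^{-2}\,\mathbb E\|\ell-\mathbf 1\|^2.$$

*Step 1: Making $G$ bounded.* Choose a linear function supporting $G$ at each point of $\operatorname{supp}\pi$, and let $V_0$ be their maximum. Define
$$V_{k+1}(x):=\sup_\sigma\big\{\mathbb E[V_k(x\ell)]-C(\sigma,x)\big\},$$
where $\sigma$ ranges over experiments of finite cost, including uninformative ones. The sequence is increasing. Each $V_k$ is homogeneous, and it is convex because $C(\sigma,\cdot)$ is concave. By induction, each $V_k$ lies below $G$ and below any linear majorant of $V_0$.

The limit $V$ is therefore convex and bounded on $\Delta^\circ$. Monotone convergence gives $C^V\preceq C$. Since $V_0\le V\le G$, we have $L_\pi V\ge L_\pi G$. A bounded convex function on the relative interior of a polytope extends continuously to the polytope (Rockafellar, 1970, Theorem 10.3), so we regard $V$ as continuous on the simplex.

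*Step 2: Averaging over priors.* Let $\eta$ be a smooth probability density with mean $\mathbf 1$, supported in $[\frac12,\frac32]^n$. Set $Tw(x):=\int w(ax)\eta(a)\,da$. Concavity gives
$$L_{\sigma,p}TV\le\int C(\sigma,ap)\,\eta(a)\,da\le C(\sigma,p).$$
Fix $\eta$ so concentrated that $L_\pi TV\ge L_\pi V-\epsilon$.

Let $w$ be continuous on the simplex, with supremum norm $\|w\|_\infty$. For $p\in\Delta^\circ$,
$$Tw(p\ell)=\int w(bp)\,\eta(b/\ell)\prod_\theta\ell_\theta^{-1}\,db.$$
On $[\frac12,\frac32]^n$, the first two derivatives of this expression in $\ell$ are bounded by a multiple of $\|w\|_\infty$, uniformly in $p$. The expression itself obeys such a bound for all $\ell$ with $|\ell|=n$. So its deviation from its tangent plane at $\mathbf 1$ is at most a multiple of $\|w\|_\infty\|\ell-\mathbf 1\|^2$. Taking expectations and using (P),
$$|L_{\sigma,p}Tw|\le\Lambda\|w\|_\infty\,C(\sigma,p),$$
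with $\Lambda$ independent of $w$, $\sigma$ and $p$.

*Step 3: Smoothing up to the boundary.* Applying (5) to $V$ gives a convex $\widetilde V$, smooth near the closed simplex and as close to $V$ in supremum norm as we wish. The function $T\widetilde V$ is convex and belongs to $E$. By Step 2 with $w=\widetilde V-V$, we can ensure that $T\widetilde V/(1+\epsilon)\in\mathcal F(C)$ and $L_\pi T\widetilde V\ge L_\pi G-2\epsilon$. ∎

### A.3 Proof of Theorem 1

By (1), $\Phi(C)\in\mathcal C_W$. By (1) and (3), $\mathcal F(C)=\mathcal F(\Phi(C))$. Point (i) follows from Lemma A.1(iv), and nonemptiness follows from Lemma A.1(ii).

For point (ii), let $\pi$ be nondegenerate, as otherwise the zero plan is optimal. A plan that produces $L_\pi$ costs at least $L_\pi f$ for each $f\in\mathcal F(C)$. By Lemma A.3, it costs at least $\Phi(C)(\pi)$. Moreover, $L_\pi/\Phi(C)(\pi)\in\mathcal D(\varphi_C)$, so Lemma A.1(ii) supplies a plan on $\operatorname{Irr}(C)$ that attains this bound. ∎

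### A.4 Proofs of Proposition 1, Theorem 2 and Corollary 1

**Proof of Proposition 1.**

*Step 1: Flow costs.* Let $p\in W$. Random posteriors with equal weights on $p\pm tv$, as $t\to0$, give $\varphi_C(d_{p,v})\le\frac12v^\top k_C(p)v$.

Conversely, suppose that $s_{\pi_j}\to d_{p,v}$. The function $f(x)=\|x-p\|^4$ has Hessian at least $4\|x-p\|^2I$. Hence $e_{(r,q,u)}(f)$ is at least a fixed positive multiple of $\|r-p\|^2+\|q-p\|^2$. Since $s_{\pi_j}(f)\to0$, we get $p_{\pi_j}\to p$ and $\mu_{\pi_j}(q\notin B)\to0$ for every ball $B$ around $p$. The lower kernel inequality now gives
$$\frac{C(\pi_j)}{\operatorname{Var}(\pi_j)}\ge s_{\pi_j}\big(\tfrac12q^\top k_C(p)q\big)-\epsilon-o(1)\ \longrightarrow\ \tfrac12v^\top k_C(p)v-\epsilon.$$

*Step 2: A comparison.* For $K$ as in the statement, we claim that
$$C'\text{ is Locally Quadratic and }k_{C'}\le k_K\quad\Longrightarrow\quad\Phi(C')\preceq K.\tag{6}$$
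Fix $\epsilon>0$. By the kernel inequalities and Strong Positivity, there is an open cover $\mathbb O$ of $W$ with $C'\preceq(1+\epsilon)K|_{\mathbb O}$. Since $K$ FLIEs, $\Phi(C')\preceq(1+\epsilon)K$. This proves (6).

Let $c$ equal $\varphi_K$ on the compact set of line diffusions and be infinite elsewhere. Clearly $\mathcal F(K)\subseteq\mathcal F(c)$. If $f\in\mathcal F(c)$, then $\operatorname{Hess}f\le k_K$ by Step 1, and (6) applied to $C^f$ gives $f\in\mathcal F(K)$. By Lemma A.1(iv), $\operatorname{Irr}(K)=\operatorname{Irr}(c)$, which consists of line diffusions.

*Step 3: Irreducibility.* Let $p\in W$, and let $\rho$ produce $d_{p,v}$ at $c$-cost at most $\frac12v^\top k_K(p)v$. Then $\rho$ is concentrated on line diffusions $d_{r,u}$. Put $\Sigma:=\int_{\{r=p\}}uu^\top d\rho$.

We localize at $p$, in the spirit of BZ's Lemma A.7. For a positive definite $N$, let
$$f_\chi(q):=\chi\sqrt{\chi^2+(q-p)^\top N(q-p)}.$$
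Its Hessian lies between $0$ and $N$, equals $N$ at $p$, and tends to zero elsewhere as $\chi\to0$. Dominated convergence gives $\operatorname{tr}(N\Sigma)\ge v^\top Nv$. As $N$ is arbitrary, $\Sigma-vv^\top$ is positive semidefinite.

The plan costs at least $\frac12\operatorname{tr}(k_K(p)\Sigma)+m\,\rho(r\ne p)$, and $k_K(p)$ is positive definite. So $\Sigma=vv^\top$ and $\rho(r\ne p)=0$. That is, $\rho=\delta_{d_{p,v}}$. ∎

**Proof of Theorem 2.** If $\Phi(C)=K$, then $C\succeq K$ and $C\in\mathcal C_W$. Theorem 1(i) gives $(\star)$.

Now assume $(\star)$. Isotonicity gives $\Phi(C)\succeq K$, so it remains to prove the reverse inequality.

In case (a), each $f\in\mathcal F(C)$ satisfies $s(f)\le\varphi_C(s)=\varphi_K(s)$ on $\operatorname{Irr}(K)$. By Lemma A.1(iii), $f\in\mathcal F(K)$. Lemma A.3 then yields $\Phi(C)\preceq K$.

In case (b), Proposition 1 gives $k_C=k_K$, and (6) yields $\Phi(C)\preceq K$. This argument also shows that, in case (b), $(\star)$ is equivalent to $C\succeq K$ and $k_C=k_K$. ∎

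**Proof of Corollary 1.** For $f\in E$, uniform continuity of its Hessian gives $s_{\pi^{\delta,z}}(f)-s_\pi(f)\to0$ as $\delta\to0$, uniformly in $\pi$ and $z$. Since $\psi$ is uniformly continuous on $\mathcal S$, the cost $C$ inherits (N) and is Stable. Also $\varphi_C=(1+\psi)\varphi_K$. Apply Theorem 2. ∎

### A.5 Proofs of Propositions 2–4

**Proof of Proposition 2.** The cost is finite, and (N) follows from the uniform continuity and positivity of $\gamma$. Since $C(\pi)/\operatorname{Var}(\pi)=\int\gamma\,d\mu_\pi$, we have $\varphi_C(e_\omega)\le\gamma(\omega)$.

Given a signal $s$, take a sequence that attains $\varphi_C(s)$ and along which $\mu_{\pi_j}\to\mu$. Then $s=\int e_\omega\,d\mu$ and $\varphi_C(s)=\int\gamma\,d\mu$. The image of $\mu$ under $\omega\mapsto e_\omega$ is thus a plan that produces $s$ at cost at most $\varphi_C(s)$. If $s$ is irreducible, this plan is $\delta_s$, so $s=e_\omega$ for some $\omega$. ∎

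**Proof of Proposition 3.** As in BZ's Example 2, write each posterior as $q=\underline\ell\,p+w$, where $\underline\ell=\min_\theta q_\theta/p_\theta$ and $w\ge0$. Then $\|q-p\|^2\le2(1-\underline\ell)$, so $M\in\mathcal C_W$. Also $\mathbb E_\pi[w]=M(\pi)p$, so convexity gives
$$L_\pi f\le M(\pi)\,R_{p_\pi}f\quad\text{for convex }f\in E.\tag{7}$$

Each $R_p$ is a limit of functionals $L_\pi$, and $M\le1$. Together with (7), this shows that $\mathcal F(M)$ consists of the convex $f\in E$ with $R_pf\le1$ for all $p$. So $\mathcal F(M)=\mathcal F(c)$, where $c$ charges the stated prices for the stated signals and is infinite elsewhere. The sublevel sets of $c$ are compact, so it is a price list.

By Lemma A.1(iv), it suffices to show that each stated signal is irreducible for $c$. A plan that produces $R_p$ at cost at most one corresponds to a measure $\nu$ on non-vertex beliefs, of mass at most one, with $\int R_rf\,d\nu(r)\ge R_pf$. By uniform approximation using (5), this holds for all continuous convex $f$ on the simplex.

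Take $f(q)=-\min_{\theta\in\operatorname{supp}p}q_\theta/p_\theta$, which vanishes at the vertices. Then $R_rf=-f(r)\le1$, with equality only at $r=p$. Hence $\nu=\delta_p$. ∎

**Proof of Proposition 4.** Identify beliefs with $[0,1]$. Let $\pi$ have mean $p$ and support $\{a,b\}$. Suppose that $\rho$ produces $L_\pi$ at cost at most $K(\pi)$. It suffices to show that $\rho=\operatorname{Var}(\pi)\delta_{s_\pi}$ and that its cost equals $K(\pi)$.

*Step 1: No information is wasted.* Let $g''=\min\{H'',N\}$, with $N$ so large that $g''=H''$ on $[a,b]$. Then $g\in E$ is strongly convex and $C^g\preceq C^H$.

Put $h_r(q):=-\min\{q/r,(1-q)/(1-r)\}$. Round off the kink of $h_r$ on a small interval that excludes $p$, and let $r$ approach $p$ from either side. This gives convex $h_j^\pm\in E$ with $R_xh_j^\pm\le1$ for all $x$. They converge uniformly to $h_p$, and their slopes at $p$ converge to the two distinct one-sided slopes of $h_p$.

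By (7), $f_j^\pm:=g+\lambda h_j^\pm\in\mathcal F(K)$. Also $L_\pi f_j^\pm\to K(\pi)$. With $\xi:=\int s\,d\rho-L_\pi\ge0$, we have
$$K(\pi)\ge\int\varphi_K\,d\rho\ge\int s(f_j^\pm)\,d\rho\ge L_\pi f_j^\pm+\xi(g).$$
Thus the cost equals $K(\pi)$ and $\xi(g)=0$. Strong convexity and (2) give $\xi=0$. Moreover, along a subsequence, $s(f_j^\pm)\to\varphi_K(s)<\infty$ for $\rho$-almost every $s$.

*Step 2: Almost every signal is based at $p$.* Fix such an $s$. Take $\nu_i$ attaining $\varphi_K(s)$, with $p_{\nu_i}\to r$ and $M(\nu_i)/\operatorname{Var}(\nu_i)\to t\in(0,\infty)$. Then $s$ is based at $r$, and $\varphi_K(s)\ge s(g)+\lambda t$. By (7),
$$t\le\lim_js(h_j^\pm)\le t\lim_jR_rh_j^\pm=-t\,h_p(r).$$
This forces $r=p$.

*Step 3: Almost every signal is $s_\pi$.* Let $F(q):=(q-a)^2(q-p)^2(q-b)^2$. Signals based at $p$ satisfy $s(F)\ge0$, while $\int s(F)\,d\rho=L_\pi F=0$. So almost every $s$ consists only of jumps to $a$ and $b$:
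$$s(f)=\alpha[f(a)-f(p)]+\beta[f(b)-f(p)]-[\alpha(a-p)+\beta(b-p)]\,f'(p).$$
Since $s(h_j^+)-s(h_j^-)\to0$, the last bracket vanishes. Hence $s=s_\pi$. Finally, $\xi(Q)=0$ gives $\rho$ total mass $\operatorname{Var}(\pi)$. ∎

### A.6 Proofs of Theorem 3 and Proposition 5

We use the homogeneous notation from the proof of Lemma A.3.

**Proof of Theorem 3.** Under (i)–(iii), $K$ is indirect, and $\overline K$ is Prior Invariant, is Stable and satisfies $(\star)$. Theorem 2 gives $\Phi(\overline K)=K$.

Conversely, let $K=\Phi(C)$ with $C$ Prior Invariant. Then (i) holds, $C$ is Stable, and $C\succeq\overline K\succeq K$. Theorem 2 gives $\varphi_C=\varphi_K$ on $\operatorname{Irr}(K)$, which implies (iii).

For $f\in\mathcal F(C)$ and a positive vector $a$, the convex function $f_a(x):=f(ax)$ lies in $E$ and satisfies
$$L_{\sigma,x}f_a=L_{\sigma,ax}f\le|ax|\,C(\sigma).\tag{8}$$
So $f_a/\max_\theta a_\theta\in\mathcal F(C)$. Taking $a=p'/p^\star$ and using Lemma A.3 gives $K(\sigma,p')\le nK(\sigma,p^\star)$. This proves (ii).

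For the last statement, choose $(\sigma_j,p_j)$ that approximate $s_\pi$ and attain $\varphi_C(s_\pi)=\varphi_K(s_\pi)\le K(\pi)/\operatorname{Var}(\pi)$. We claim that $p_j\to p$. Otherwise $s_\pi$ would be based at some $r\ne p$. A smooth $F\ge0$ that vanishes near $r$ and has its unique maximum at $p$ would then satisfy both $s_\pi(F)\ge0$ and $L_\pi F<0$.

Now apply (8) at $(\sigma_j,p_j)$ with $a=p'/p$, divide by the variance, and pass to the limit. This gives $L_{\sigma,p'}f\le K(\sigma,p)$ for all $f\in\mathcal F(C)$. By Lemma A.3, $K(\sigma,p')\le K(\sigma,p)$. ∎

**Proof of Proposition 5.** Let $K:=p_0A+(1-p_0)M$ and $\underline\ell:=\min_\theta\ell_\theta$. We have
$$A=\mathbb E[\ell_0\log(\ell_0/\underline\ell)]\ge\mathbb E[\ell_0-\underline\ell]=M.$$
So $M\preceq K\preceq A$, and $A$ is Stable.

*Step 1: $\Phi(A)\succeq K$.* Write $\underline\ell(q\mid p):=\min_\theta q_\theta/p_\theta$. Then $K(\pi)=\mathbb E_\pi[D(q\mid p_\pi)]$, where
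$$D(q\mid p):=q_0\log\frac{q_0}{p_0\,\underline\ell(q\mid p)}+(1-p_0)\big(1-\underline\ell(q\mid p)\big).$$
The first term equals $\max_\theta q_0\log\frac{q_0p_\theta}{p_0q_\theta}$. Hence $D$ is convex in $q$, and $K$ is Monotone.

By BZ's Lemma A.3, $K$ is Subadditive if
$$\mathbb E_\nu[D(q\mid p)]\le D(r\mid p)+\mathbb E_\nu[D(q\mid r)]$$
for all $p\in W$ and all $\nu\in\Delta(W)$, where $r=p_\nu$. We check each term of $D$ using $\underline\ell(q\mid p)\ge\underline\ell(r\mid p)\,\underline\ell(q\mid r)$. For the first term, take logarithms and use $\mathbb E_\nu[q_0]=r_0$. For the second, note that
$$1-\underline\ell(q\mid p)\le1-\underline\ell(r\mid p)+\underline\ell(r\mid p)\big(1-\underline\ell(q\mid r)\big)$$
and that $(1-p_0)\,\underline\ell(r\mid p)\le1-r_0$. So $K$ is indirect, and $\Phi(A)\succeq\Phi(K)=K$.

*Step 2: $\Phi(A)\preceq K$.* Let $f\in\mathcal F(A)$, normalized to vanish at the vertices. For small $h>0$, consider an experiment $\sigma^h$ with a null outcome and one outcome for each $\theta\ne0$. Outcome $\theta$ has probability $h$ in state $\theta$ and $h^2$ in every other state. As $h\to0$,
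$$A(\sigma^h)=h+o(h),\qquad L_{\sigma^h,x}f=-h\sum_{\theta\ne0}x_\theta\,\partial_\theta f(x)+o(h).$$
Therefore $-\sum_{\theta\ne0}x_\theta\,\partial_\theta f(x)\le|x|$ on the positive orthant. Integrating along the path $x(t):=(p_0,\,e^{-t}p_{-0})$ gives
$$f(x(t))-f(p)\le p_0t+(1-p_0)(1-e^{-t}).$$

Now take any target $(\sigma,p)$ and set $t:=\log(\ell_0/\underline\ell)$. The vector $p\ell$ equals $\ell_0x(t)$ plus a nonnegative combination of vertices. Convexity and homogeneity give $f(p\ell)\le\ell_0f(x(t))$. Since $\mathbb E[\ell_0]=1$,
$$L_{\sigma,p}f\le\mathbb E\big[p_0\ell_0\log(\ell_0/\underline\ell)+(1-p_0)(\ell_0-\underline\ell)\big]=K(\sigma,p).$$
Lemma A.3 gives $\Phi(A)\preceq K$. ∎
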